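\documentclass{article}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cv}{\mathrm{Cv}}
\newcommand{\peak}{\mathrm{peak}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}

\allowdisplaybreaks

\begin{document}

\title{A Sharp Bound on the Value of Feedback for the Mean Age of
Information in FIFO Networks with I.I.D.\ Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a sensor can reduce the age of information (AoI) below
that of periodic sampling, when its packets are delivered in order and
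without loss. Suppose that the latencies of the packets, i.e., their
transit times through the empty network, are i.i.d., and that the network
is no slower than a single server with these service times. This covers
tandem and fork-join networks, and multi-server queues with resequencing.
We prove that for every causal sampler, whatever feedback it uses, there
is a periodic sampler that samples no more often and whose mean AoI is
larger by at most one mean latency. The constant one is best possible.
Without the restriction on the rate, feedback reduces each $L^p$ norm of
the AoI by a factor of at most three. For a single server, advance
knowledge of all service times lowers the mean AoI by at most two mean
service times, which is again best possible. The sharpness proofs rest on
an exact solution of the problem without feedback: in every stationary
max-linear network, including networks with correlated time-varying
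links, each feedback-free sampler with finite mean AoI is dominated in the
increasing convex order by a periodic one. Periodic sampling is optimal
without feedback in all such networks if and only if the non-decreasing
age penalty is convex.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sensor takes time-stamped samples of a source and sends them over a
network to a monitor. The age of information (AoI) $A_t$ is the
difference between the current time $t$ and the newest time-stamp that
the monitor has received \cite{Kaul12,Yates21}. We study first-in
first-out (FIFO) networks, which deliver all packets in their order of
generation. The sensor cannot preempt or withdraw a packet, and its only
decision is when to sample.

The simplest choice is to sample periodically. A sensor that receives
feedback can do more, since it can hold back while the network is
congested. For a single server, the optimal use of acknowledgments is
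known \cite{Yates15,Sun17,SunCyr19}, and for longer paths, transport
protocols have been built to control the AoI by feedback
\cite{Shreedhar19}. It is natural to ask what such mechanisms can gain
over a well-tuned clock. We are not aware of a distribution-free bound on
the gain in the mean AoI, even for one server. In a network, the state of
the optimal control problem includes the contents of every queue, so that
solving the problem first and comparing afterwards is not practical.

The question is not trivial even without feedback. Let $G_n$ be the time
between the $(n-1)$st and the $n$th samples, and let $D_n$ be the delay of
the $n$th packet. In a stationary ergodic FIFO system \cite{Kaul12},
\begin{equation}
\E[A] = \frac{\E[G_n^2]/2 + \E[G_nD_n]}{\E[G_n]}.
\label{eq:mean}
\end{equation}
Regular arrivals are known to minimize delays in many queueing systems
\cite{Hajek83,Hajek85,Altman03}. However, Inoue, Masuyama, Takine, and
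Tanaka \cite{Inoue19} show that the covariance of $G_n$ and $D_n$ is
non-positive in the first-come first-served (FCFS) GI/GI/1 queue. This
covariance vanishes under periodic sampling, so that it works in favor of
irregular samplers in (\ref{eq:mean}). Talak, Karaman, and Modiano
\cite{Talak18} prove that periodic sampling minimizes the mean AoI among
renewal processes of a given rate when service times are exponential or
constant. Table \ref{table:known} lists the closest earlier results.

\begin{table}[t]
\centering
\caption{Earlier results on sampling for an FCFS single-server queue.}
\label{table:known}
\begin{tabular}{lll}
\hline
Reference & Samplers & Result \\
\hline
\cite{Kaul12} & Poisson, periodic & best rate in M/M/1, M/D/1, D/M/1 \\
\cite{Inoue19} & renewal & AoI distribution; bounds on the mean \\
\cite{Inoue24} & renewal & the same with Poisson background traffic \\
\cite{Talak18} & renewal & periodic is best in GI/M/1 and GI/D/1 \\
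\cite{Yates15,Sun17,SunCyr19} & with feedback & optimal sampler \\
\hline
\end{tabular}
\end{table}

We have two aims. The first is to determine the largest possible value of
feedback. Let $H_n$ be the \emph{latency} of the $n$th packet, i.e., the
time that it would need to cross the empty network. We assume that the
$H_n$ are independent and identically distributed (i.i.d.), and that the
network is no slower than a single server with service times $H_n$
(Assumption \ref{asm:iid}). Suppose that a causal sampler, with any kind
of feedback, has sampling rate $\lambda$ and finite mean AoI $\bar A$.
Theorem \ref{thm:main} states that periodic sampling with period
$\max(\bar A+\E[H],\,1/\lambda)$ has mean AoI at most
\begin{equation}
\bar A + \E[H].
\label{eq:intro-main}
\end{equation}
The extra term depends neither on the topology nor on the variability of
$H$, and it cannot be replaced by $c\,\E[H]$ for any $c<1$. Because
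$\bar A\geq\sqrt{\E[H^2]}$, the relative gain from feedback tends to zero
as the coefficient of variation of $H$ grows, although this is the regime
in which one might expect feedback to matter most. We also treat higher
moments and, for a single server, samplers that know the future.

The second aim is to solve the problem without feedback. This is needed to
show that no other feedback-free sampler can close the gap in
(\ref{eq:intro-main}), and the solution concerns the whole distribution of
the AoI. We consider stationary max-linear networks (Definition
\ref{def:maxlinear}), in which packet sizes may be correlated and link
capacities may vary in time. For any feedback-free sampler with finite
mean AoI, we exhibit one periodic sampler that samples no more often and
is at least as good for all non-decreasing convex penalties of the AoI.
Conversely, for each non-decreasing penalty that is not convex on
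$(0,\infty)$, there is such a network in which all periodic samplers are
suboptimal. Table \ref{table:ours} collects these results.

\begin{table}[t]
\centering
\caption{The gain over the best periodic sampler, as proved in this paper.}
\label{table:ours}
\small
\begin{tabular}{lllll}
\hline
Samplers & Network & Criterion & Gain & Theorem \\
\hline
causal & i.i.d.\ latencies & mean & $\leq\E[H]$, sharp &
\ref{thm:main}, \ref{thm:sharp} \\
causal & i.i.d.\ latencies & $L^p$ norm & factor $\leq3$ & \ref{thm:Lp} \\
clairvoyant & one server, i.i.d. & mean & $\leq2\E[H]$, sharp &
\ref{thm:clair}, \ref{thm:sharp} \\
feedback-free & max-linear & convex & none & \ref{thm:icx} \\
feedback-free & max-linear & non-convex & can be positive &
\ref{thm:converse} \\
\hline
\end{tabular}
\end{table}

Our starting point is the general formula of \cite{Inoue19}, which
expresses the AoI distribution through the delay and the peak AoI and
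holds on each sample path. It therefore remains available when the
sampling times depend on the network in an arbitrary way. We turn it into
a submartingale inequality that is valid for all causal samplers, and we
match the resulting lower bound with a variant of Kingman's bound for the
D/GI/1 queue.

Section \ref{sec:sample-path} introduces the model and two sample-path
identities. Section \ref{sec:applications} applies them to causal,
clairvoyant, and feedback-free samplers, and then compares the three
classes. Section \ref{sec:conclusion} concludes, and two proofs are
deferred to the appendices.

\section{Sample Paths of a General FIFO Network}
\label{sec:sample-path}

We write $x_+=\max(x,0)$ and $x_+^2=(x_+)^2$. A \emph{sampler} $\pi$ is a
sequence of finite random times $0=\alpha_0\leq\alpha_1\leq\cdots$ whose
rate
\[
\lambda(\pi)=\limsup_{T\to\infty}\frac{\E[N(T)]}{T},
\qquad N(T)=\#\{n\geq1;\ \alpha_n\leq T\},
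\]
is finite. The periodic sampler $\alpha_n=n\tau$ is denoted by $\pi_\tau$.
A \emph{FIFO network} delivers the $n$th packet at a time
$\beta_n\geq\alpha_n$, where $0=\beta_0\leq\beta_1\leq\cdots$. The AoI is
\[
A_t=t-\alpha_{n-1},\qquad t\in[\beta_{n-1},\beta_n).
\]
As in \cite{Inoue19}, we use the gaps $G_n=\alpha_n-\alpha_{n-1}$, the
delays $D_n=\beta_n-\alpha_n$, and the peaks $A_{\peak,n}=G_n+D_n$. We also
define
\[
F_u=\beta_n-u,\qquad u\in(\alpha_{n-1},\alpha_n],
\]
which is the time that the monitor needs to learn of an event occurring at
time $u$.

A \emph{penalty} is a non-decreasing function
$\phi:[0,\infty)\to[0,\infty)$, and the corresponding cost is
\[
J_\phi(\pi)=\limsup_{T\to\infty}\frac1T\,
\E\left[\int_0^T\phi(A_t)\dd t\right].
\]
For $\phi(x)=x^p$ ($1\leq p<\infty$), we write
$\bar A_p(\pi)=J_\phi(\pi)^{1/p}$. The mean AoI is
$\bar A(\pi)=\bar A_1(\pi)$.

\begin{lemma}\label{lem:path}
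The following hold on every sample path.
\begin{itemize}
\item[(i)] For any continuously differentiable $\Psi$ and any $n$,
\[
\int_0^{\beta_n}\Psi'(A_t)\dd t
=\sum_{k=1}^n\bigl[\Psi(A_{\peak,k})-\Psi(D_{k-1})\bigr].
\]
\item[(ii)] For any penalty $\phi$ and any $T>0$,
\[
\int_0^T\phi(A_t)\dd t=\int_0^T\phi\bigl(\min(F_u,T-u)\bigr)\dd u.
\]
\end{itemize}
\end{lemma}

\begin{proof}
On $[\beta_{k-1},\beta_k)$, the AoI rises with slope one from $D_{k-1}$ to
$A_{\peak,k}$, which gives (i). For (ii), fix $x\geq0$. We have $A_t>x$ if
and only if $t>x$ and the first packet generated at or after $t-x$ is
delivered after $t$, i.e., $F_{t-x}>x$. Hence the sets
$\{t\in(0,T];\,A_t>x\}$ and $\{u\in(0,T];\,\min(F_u,T-u)>x\}$ have the
same Lebesgue measure for every $x$.
\end{proof}

In particular, on a sample path with bounded gaps and delays,
\begin{equation}
\lim_{T\to\infty}\frac1T\int_0^T\phi(A_t)\dd t
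=\lim_{n\to\infty}\frac{1}{\alpha_n}
\sum_{k=1}^n\int_0^{G_k}\phi(D_k+v)\dd v,
\label{eq:ratio}
\end{equation}
whenever the limit on the right exists.

\begin{remark}
Both parts of Lemma \ref{lem:path} are finite-horizon forms of the general
formula in \cite{Inoue19}. A stationary representation related to (ii),
which uses a length-biased gap, appears in \cite[Remark 4]{Inoue24}. A
worst-case counterpart is the equality of maximum data age and maximum
reaction time in real-time systems \cite{Guenzel23}.
\end{remark}

\section{Applications to Three Classes of Samplers}
\label{sec:applications}

Throughout this section, $U$ is uniform on $(0,1)$ and independent of all
other random variables. When a generic latency $H$ is given, $m$ and
$\sigma^2$ denote its mean and variance.

\subsection{Causal samplers}\label{ssec:causal}

\begin{assumption}\label{asm:iid}
There are i.i.d.\ non-negative random variables $H_1,H_2,\ldots$ with
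$\Pr(H>0)>0$ such that, under every sampler, the FIFO network satisfies
\begin{equation}
\alpha_n+H_n\leq\beta_n\leq\max(\alpha_n,\beta_{n-1})+H_n,
\qquad n=1,2,\ldots.
\label{eq:sandwich}
\end{equation}
\end{assumption}

Thus a packet always needs at least its latency, and it needs no more than
that once its predecessors have been delivered. Equality on the right
defines the FCFS single-server queue. Bounding a network by a single
server is a standard device in stability theory \cite{Baccelli95}.

\begin{example}
Let each packet have a vector of service times, one for each station. The
vectors are i.i.d.\ across packets, while the entries of one vector may be
dependent. Assumption \ref{asm:iid} then holds for FCFS single servers in
tandem, with or without blocking, where $H_n$ is the total service time.
It holds for acyclic fork-join networks, where $H_n$ is the length of the
longest path. It also holds if some stations are FCFS multi-server queues
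or random propagation delays, each followed by a resequencing buffer.
\end{example}

\begin{definition}
A sampler is causal if there is a filtration $\{\calF_n\}_{n\geq0}$ such
that, for all $n\geq1$, $\alpha_n$ is $\calF_{n-1}$-measurable, and $H_n$
is $\calF_n$-measurable and independent of $\calF_{n-1}$.
\end{definition}

A causal sampler may randomize, receive instantaneous acknowledgments, and
watch every queue. It may even learn all service times of a packet as soon
as that packet has been generated.

We first derive a lower bound for all such samplers. For $p\geq1$ and
$q>0$, define
\begin{equation}
\Psi(x)=\int_q^x(y^p-q^p)\dd y,\quad
\Psi_+(x)=\Psi(\max(x,q)),\quad
\Psi_-(x)=\Psi(\min(x,q)).
\label{eq:Psi}
\end{equation}
The function $\Psi=\Psi_++\Psi_-$ is non-negative and convex on
$[0,\infty)$, and $\Psi_+$ is non-decreasing. For a truncation level
$M>0$, we write $\hat H=\min(H,M)$, with mean $\hat m$ and variance
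$\hat\sigma^2$.

\begin{lemma}\label{lem:lower}
Under Assumption \ref{asm:iid}, suppose that for some $M>0$ and $c\geq0$,
\begin{equation}
\E[\Psi(g+\hat H)-\Psi_-(\hat H)]\geq-c
\qquad\text{for all } g\geq0.
\label{eq:certificate}
\end{equation}
Then every causal sampler satisfies
$\bar A_p(\pi)^p+c\lambda(\pi)\geq q^p$.
\end{lemma}

\begin{proof}
By (\ref{eq:sandwich}) and the FIFO property,
$\beta_n\geq\max_{1\leq k\leq n}(\alpha_k+\hat H_k)$. We keep the sampling
times and replace $\beta_n$ by this lower bound, which does not increase
the AoI. The delays then obey
\begin{equation}
D_n=\max(D_{n-1}-G_n,\hat H_n),\qquad D_0=0.
\label{eq:reseq}
\end{equation}

We start with a one-step inequality. For $g\geq0$ and real $u$, put
$Z=\max(u,\hat H)$ and
\[
\Delta(g,u)=\E[\Psi(g+Z)-\Psi_-(Z)]-\Psi_+(g+u).
\]
We claim that $\Delta(g,u)\geq-c$. The function
\[
z\mapsto\Psi(g+z)-\Psi_-(z)=[\Psi(g+z)-\Psi(z)]+\Psi_+(z)
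\]
is non-decreasing, and $Z\geq\hat H$. Hence the claim follows from
(\ref{eq:certificate}) if $g+u\leq q$. If $g+u>q$, let
$g_0=(q-u)_+\leq g$. For $g'>g_0$,
\[
\frac{\partial}{\partial g'}\Delta(g',u)
=\E[(g'+Z)^p]-(g'+u)^p\geq0,
\]
so that $\Delta(g,u)\geq\Delta(g_0,u)$. When $u\leq q$, we have $g_0+u=q$,
a case already treated. When $u>q$, we have $g_0=0$ and
$\Delta(0,u)=\E[\Psi_+(Z)]-\Psi_+(u)\geq0$. This proves the claim.

Now fix $T>0$, and let $\nu=N(T)+1$. Let primes denote the quantities
obtained from (\ref{eq:reseq}) with the sampling times
$\alpha_n'=\min(\alpha_n,T)$. For $n\leq\nu$, define
\[
X_n=\int_0^{\beta_n'}\bigl((A_t')^p-q^p\bigr)\dd t-\Psi_-(D_n').
\]
Lemma \ref{lem:path} (i) gives
\[
X_n-X_{n-1}=\Psi(G_n'+D_n')-\Psi_-(D_n')-\Psi_+(D_{n-1}').
\]
The variables $G_n'$ and $D_{n-1}'$ and the event $\{\nu\geq n\}$ are
$\calF_{n-1}$-measurable. On this event, therefore,
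\[
\E[X_n-X_{n-1}\mid\calF_{n-1}]=\Delta(G_n',D_{n-1}'-G_n')\geq-c.
\]
Since $\beta_n'\leq T+M$, the variables $X_{\min(n,\nu)}$ are uniformly
bounded. Summing over $n$ and using bounded convergence, we obtain
$\E[X_\nu]\geq-\Psi(0)-c\,\E[\nu]$. Moreover, $T\leq\beta_\nu'\leq T+M$,
and $A_t'=A_t$ for $t<\beta_\nu'$. It follows that
\[
\E\left[\int_0^{T+M}A_t^p\dd t\right]
\geq q^pT-\Psi(0)-c\,(\E[N(T)]+1).
\]
Dividing by $T$ and letting $T\to\infty$ proves the lemma.
\end{proof}

For the mean AoI, the conclusion can be put in terms of the following
condition on the latency distribution.

\begin{definition}
For $a,\lambda\in(0,\infty)$, condition $\mathrm C(a,\lambda)$ means that
$m\leq a$, $\sigma^2<\infty$, and
\begin{equation}
\E[(q-H)_+^2]-\sigma^2\geq\frac{2(q-a)}{\lambda}
\qquad\text{for all } q\geq a.
\label{eq:C}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:necessary}
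Under Assumption \ref{asm:iid}, let $\pi$ be causal.
\begin{itemize}
\item[(i)] If $\bar A_p(\pi)<q$, then for each $M>0$ there is
$g\in(0,q]$ such that $\E[\Psi(g+\hat H)-\Psi_-(\hat H)]<0$. Furthermore,
$\E[H^p]\leq q^p$.
\item[(ii)] If $\bar A(\pi)<\infty$, then $\lambda(\pi)>0$ and
$\mathrm C(\bar A(\pi),\lambda(\pi))$ holds.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:lower} with $c=0$, the expectation is negative for
some $g\geq0$. It is non-negative at $g=0$ and non-decreasing for
$g\geq q$, so that we can take $g\in(0,q]$. By convexity, it is at least
\[
\E[\Psi(g+\hat H)-\Psi(\hat H)]\geq g\,(\E[\hat H^p]-q^p).
\]
Hence $\E[\hat H^p]<q^p$, and we let $M\to\infty$.

(ii) Write $a=\bar A(\pi)$ and $\lambda=\lambda(\pi)$. Part (i) gives
$m\leq a$. Let $p=1$ and $q>a$. Then $\Psi(x)=(x-q)^2/2$, and
$\E[\Psi(g+\hat H)]\geq\hat\sigma^2/2$ for all $g$. Thus
(\ref{eq:certificate}) holds with
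$c=(\E[(q-\hat H)_+^2]-\hat\sigma^2)_+/2$, and Lemma \ref{lem:lower} gives
$c\lambda\geq q-a>0$. This shows that $\lambda>0$ and that $\hat H$
satisfies the inequality in (\ref{eq:C}). In particular
$\hat\sigma^2\leq q^2$. We let $M\to\infty$, and the case $q=a$ follows by
continuity.
\end{proof}

We turn to periodic sampling. For $\tau>m$, let $W$ be the stationary
waiting time in the D/GI/1 queue with interarrival time $\tau$ and service
time $H$, taken independent of $H$. By induction on (\ref{eq:sandwich}),
the delivery times in the network are at most those in this queue started
empty. Its waiting times increase stochastically to $W$. Lemma
\ref{lem:path} (ii) therefore yields, for every penalty,
\begin{equation}
J_\phi(\pi_\tau)\leq\E[\phi(U\tau+W+H)].
\label{eq:periodic-upper}
\end{equation}

Suppose that $\sigma^2<\infty$, and put $\delta=\tau-m$, $D=W+H$, and
$I=(\tau-D)_+$. We use the classical facts that $(D-\tau)_+$ is
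distributed as $W$, and that
\[
\E[I]=\delta,\qquad 2\delta\,\E[W]=\sigma^2+\delta^2-\E[I^2];
\]
see \cite{Marshall68} or \cite[Chapter X, Section 2]{Asmussen03}. Because
$I^2=\tau I-D(\tau-D)_+$, they imply
\begin{equation}
\E[U\tau+W+H]
=m+\frac\delta2+\frac{\sigma^2+\E[D(\tau-D)_+]}{2\delta}.
\label{eq:DG1}
\end{equation}
The next lemma bounds the last term by the same functional of $H$ that
appears in (\ref{eq:C}).

\begin{lemma}\label{lem:sufficient}
Under Assumption \ref{asm:iid} and condition $\mathrm C(a,\lambda)$, the
period $\tau=\max(a+m,1/\lambda)$ satisfies $\bar A(\pi_\tau)\leq a+m$.
\end{lemma}

\begin{proof}
Let $q\geq\tau/2$ and $f(x)=q^2-(q-x)_+^2$. The function $f$ is bounded,
non-decreasing, and concave, with $f(0)=0$, so that it is subadditive. We
have
\[
D(\tau-D)_++f((D-\tau)_+)\leq f(D)\leq f(W)+f(H).
\]
Indeed, the first inequality follows from monotonicity if $D\geq\tau$, and
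from $D(\tau-D)\leq D(2q-D)\leq f(D)$ otherwise. Taking expectations and
canceling $\E[f((D-\tau)_+)]=\E[f(W)]$, we obtain
$\E[D(\tau-D)_+]\leq\E[f(H)]$. Hence (\ref{eq:periodic-upper}) and
(\ref{eq:DG1}) give
\begin{equation}
\bar A(\pi_\tau)\leq
m+\frac\delta2+\frac{q^2+\sigma^2-\E[(q-H)_+^2]}{2\delta},
\qquad q\geq\frac\tau2.
\label{eq:kingman}
\end{equation}

If $\tau=a+m$, then $\delta=a$, and $q=a$ is admissible because $m\leq a$.
By (\ref{eq:C}), the numerator in (\ref{eq:kingman}) is at most $a^2$, and
the bound is at most $m+a$.

If $\tau=1/\lambda>a+m$, take $q=\tau$. By (\ref{eq:C}), the numerator is
at most $\tau^2-2\tau(\tau-a)=a^2-(\tau-a)^2$. Therefore
\[
\bar A(\pi_\tau)\leq m+a+\frac{(\delta-a)^2-(\tau-a)^2}{2\delta}\leq m+a,
\]
since $a<\delta<\tau$.
\end{proof}

Lemmas \ref{lem:necessary} (ii) and \ref{lem:sufficient} together prove
our main result.

\begin{theorem}\label{thm:main}
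In a FIFO network satisfying Assumption \ref{asm:iid}, let $\pi$ be a
causal sampler with finite mean AoI, and let
$\tau=\max(\bar A(\pi)+\E[H],\,1/\lambda(\pi))$. Then
\[
\lambda(\pi_\tau)\leq\lambda(\pi),
\qquad
\bar A(\pi_\tau)\leq\bar A(\pi)+\E[H].
\]
\end{theorem}

\begin{remark}
The lower bound uses only the left inequality in (\ref{eq:sandwich}), and
the upper bound uses only the right one. Theorem \ref{thm:main} thus
remains true if $\pi$ is given infinitely many servers with resequencing,
while $\pi_\tau$ is given one server.
\end{remark}

The same lower bound controls all higher moments. Let
$\|H\|_p=\E[H^p]^{1/p}$.

\begin{theorem}\label{thm:Lp}
Under Assumption \ref{asm:iid}, let $1\leq p<\infty$, and let $\pi$ be a
causal sampler with $\bar A_p(\pi)<\infty$. Then
\begin{equation}
\bar A_p(\pi)\geq\max\bigl(\|H\|_p,\ p^{-1/(p+1)}\|H\|_{p+1}\bigr).
\label{eq:Lp-lower}
\end{equation}
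The period $\tau=(1+1/p)\|H\|_{p+1}$ satisfies
\begin{equation}
\bar A_p(\pi_\tau)\leq\tau+\|H\|_p\leq3\bar A_p(\pi).
\label{eq:Lp-upper}
\end{equation}
\end{theorem}

Appendix \ref{app:Lp} contains the proof. Theorem \ref{thm:Lp} makes no
comparison of rates, and we do not claim that the factor three is sharp.
Combining Theorem \ref{thm:main} with (\ref{eq:Lp-lower}) for $p=1$, we
obtain a bound in terms of $\Cv[H]=\sigma/m$.

\begin{corollary}
In the setting of Theorem \ref{thm:main},
\[
\frac{\bar A(\pi_\tau)}{\bar A(\pi)}\leq1+\frac{1}{\sqrt{1+(\Cv[H])^2}}.
\]
\end{corollary}

\subsection{Clairvoyant samplers}\label{ssec:clair}

A \emph{clairvoyant} sampler may depend on the entire sequence
$H_1,H_2,\ldots$. It can, for example, avoid waiting before it generates
a packet that will be slow.

\begin{theorem}\label{thm:clair}
Consider the FCFS single-server queue with i.i.d.\ service times that are
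not identically zero. Let $\pi$ be a clairvoyant sampler with finite mean
AoI, and let $\tau=\max(\bar A(\pi)+2\E[H],\,1/\lambda(\pi))$. Then
\[
\lambda(\pi_\tau)\leq\lambda(\pi),
\qquad
\bar A(\pi_\tau)\leq\bar A(\pi)+2\E[H].
\]
\end{theorem}

\begin{proof}
Write $a=\bar A(\pi)$ and $\lambda=\lambda(\pi)$. By Lemma
\ref{lem:sufficient}, it is enough to verify $\mathrm C(a+m,\lambda)$. Fix
$q>a$ and $M>0$, and use (\ref{eq:Psi}) with $p=1$.

Replace the time-stamp of the $n$th packet by
$\beta_n-\hat H_n\geq\max(\alpha_n,\beta_{n-1})$. This does not increase
the AoI. The new delays are $\hat H_n$, and the new peaks are at least
$\hat H_{n-1}+\hat H_n$, where $\hat H_0=0$. For $c>0$ and
$T\in[\beta_n,\beta_{n+1})$, Lemma \ref{lem:path} (i) and $N(T)\geq n$
give
\[
\int_0^T(A_t-q)\dd t+cN(T)\geq-\Psi(0)
+\sum_{k=1}^n\bigl[\Psi_+(\hat H_{k-1}+\hat H_k)-\Psi(\hat H_k)+c\bigr],
\]
where the integral over $[\beta_n,T]$ was bounded below by
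$-\Psi(\hat H_n)$. Suppose that
\[
c>c_0:=\E[\Psi(\hat H)]-\E[\Psi_+(\hat H_1+\hat H_2)].
\]
By the strong law of large numbers, the sums above are then bounded below
uniformly in $n$, almost surely. Fatou's lemma gives $a+c\lambda\geq q$.
As this holds for all $c>\max(c_0,0)$, we have $\lambda>0$ and
$c_0\geq(q-a)/\lambda$. Using
$\E[(\hat H_1+\hat H_2-q)^2]=2\hat\sigma^2+(q-2\hat m)^2$, we obtain
\begin{align}
\frac{2(q-a)}{\lambda}\leq2c_0
&=\E[(q-\hat H_1-\hat H_2)_+^2]+2q\hat m-3\hat m^2-\hat\sigma^2
\nonumber\\
&\leq\E[(q-\hat H)_+^2]+2q\hat m-3\hat m^2-\hat\sigma^2.
\label{eq:clair}
\end{align}
The last expression is at most $(q-\hat m)(q+3\hat m)-\hat\sigma^2$. Hence
$\hat m$ and $\hat\sigma^2$ stay bounded as $M\to\infty$, and
(\ref{eq:clair}) holds without the hats. Finally,
$(z+m)_+^2\geq z_+^2+2mz$ for all real $z$, so that
\[
\E[(q+m-H)_+^2]-\sigma^2
\geq\E[(q-H)_+^2]+2m(q-m)-\sigma^2
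\geq\frac{2(q-a)}{\lambda}.
\]
This extends to $q=a$ by continuity, which proves
$\mathrm C(a+m,\lambda)$.
\end{proof}

\subsection{Feedback-free samplers}\label{ssec:free}

In this subsection, we drop Assumption \ref{asm:iid} and work with the
following class, which extends max-plus linear systems \cite{Baccelli92}
to service that varies in time.

\begin{definition}\label{def:maxlinear}
A stationary max-linear network is given by random, jointly measurable,
non-decreasing functions $\Gamma_{k,n}:\mathbb R\to\mathbb R$, indexed by
integers $k\leq n$, with $t\leq\Gamma_{k,n}(t)\leq\Gamma_{k,n+1}(t)$. Its
delivery times are
\[
\beta_n=\max_{1\leq k\leq n}\Gamma_{k,n}(\alpha_k),
\]
and the law of $\{\Gamma_{k+j,n+j}(t+s)-s\}_{k,n,t}$ does not depend on
$j\in\mathbb Z$ or $s\in\mathbb R$. A sampler is feedback-free if it is
independent of $\{\Gamma_{k,n}\}$.
\end{definition}

The network need not be ergodic, and a feedback-free sampler need not be
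renewal or stationary.

\begin{example}
The FCFS single-server queue with stationary service times corresponds to
$\Gamma_{k,n}(t)=t+H_k+\cdots+H_n$. More generally, let a link have
unbounded cumulative capacity $C(t)$, and let the $n$th packet have size
$\xi_n$. A transmission that starts at time $t$ ends at
$\theta_n(t)=\inf\{s\geq t;\,C(s)-C(t)\geq\xi_n\}$. The map $\theta_n$ is
non-decreasing, so that it commutes with maxima, and
$\beta_n=\theta_n(\max(\alpha_n,\beta_{n-1}))$ unfolds to the form above
with $\Gamma_{k,n}=\theta_n\circ\cdots\circ\theta_k$. The same unfolding
applies to tandem and fork-join networks of such links, including those
with blocking or window flow control. Stationarity holds if the capacities
have jointly stationary increments and are independent of a stationary
sequence of packet sizes.
\end{example}

Under periodic sampling, the AoI will be described by
\[
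A^{[\tau]}=\sup_{k\geq0}\Gamma_{-k,0}\bigl((U-k)\tau\bigr)\in[0,\infty].
\]
We set $\phi(\infty)=\sup\phi$, and $\phi(x)=\phi(0)$ for $x<0$. With
time-varying links, delivery times are in general not convex functions of
the sampling times. Stationarity, however, makes them convex on average.

\begin{lemma}\label{lem:convex}
For an integer $K\geq0$, a number $M>0$, and a convex penalty $\phi$, the
function
\[
f(t_0,\ldots,t_K)
=\E\Bigl[\phi\Bigl(\max_{0\leq k\leq K}
\min\bigl(\Gamma_{-k,0}(t_k),t_k+M\bigr)\Bigr)\Bigr]
\]
is finite, non-decreasing, and convex on $\mathbb R^{K+1}$.
\end{lemma}

\begin{proof}
Only convexity needs an argument. For $z=(x,t_0,\ldots,t_K)$, let
\[
Y(z)=\max\Bigl(x,\ \max_{0\leq k\leq K}
\min\bigl(\Gamma_{-k,0}(t_k),t_k+M\bigr)\Bigr),
\qquad h(z)=\E[Y(z)].
\]
Since $Y$ is a maximum of non-decreasing functions of single coordinates,
we have $Y(z\vee z')=\max(Y(z),Y(z'))$ and
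$Y(z\wedge z')\leq\min(Y(z),Y(z'))$, where $\vee$ and $\wedge$ act
coordinatewise. Thus $h$ is submodular:
\[
h(z\vee z')+h(z\wedge z')\leq h(z)+h(z').
\]
Stationarity gives $h(z+s\one)=h(z)+s$, where $\one=(1,\ldots,1)$. As $h$
is non-decreasing, it is also Lipschitz.

Convolve $h$ with a smooth, compactly supported probability density. The
result is submodular and has the same translation property. Its Hessian
$(h_{ij})$ therefore has non-positive off-diagonal entries and zero row
sums, so that
\[
\sum_{i,j}h_{ij}v_iv_j=-\sum_{i<j}h_{ij}(v_i-v_j)^2\geq0.
\]
Shrinking the support of the density shows that $h$ is convex. For
$\phi(y)=(y-x)_+$, we have $f=h(x,\cdot)-x$. Every convex penalty has the
form $\phi(y)=\phi(0)+\int(y-x)_+\mu(\dd x)$ with a measure $\mu$ on
$[0,\infty)$, and the lemma follows.
\end{proof}

\begin{remark}
The step from submodularity and translation invariance to convexity is
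known \cite{Murota03,Marinacci08}. Its discrete analogue, multimodularity,
underlies the optimality of regular sequences for delay criteria
\cite{Hajek85,Altman03}.
\end{remark}

The second ingredient is the choice of the period. We do not match the
rate of the given sampler. We match the mean age of its newest sample at
the sensor, and this compensates for the correlation in (\ref{eq:mean}).

\begin{theorem}\label{thm:icx}
Consider a stationary max-linear network.
\begin{itemize}
\item[(i)] For every $\tau>0$ and every convex penalty $\phi$,
$J_\phi(\pi_\tau)=\E[\phi(A^{[\tau]})]$.
\item[(ii)] Let $\pi$ be a feedback-free sampler with finite mean AoI, and
define
\[
\tau=\limsup_{T\to\infty}\tau_T,\qquad
\tau_T=\frac1T\,\E\Bigl[\sum_{n\geq1}
\bigl(\min(\alpha_n,T)-\min(\alpha_{n-1},T)\bigr)^2\Bigr].
\]
Then $1/\lambda(\pi)\leq\tau<\infty$, and
$J_\phi(\pi_\tau)\leq J_\phi(\pi)$ for all convex penalties $\phi$.
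\end{itemize}
\end{theorem}

\begin{proof}
Let $\pi$ be feedback-free, and fix $T$, $K$, and $M$. Put
$\alpha_n'=\min(\alpha_n,T)$ for $n\geq1$, $\alpha_n'=0$ for $n\leq0$, and
$G_n'=\alpha_n'-\alpha_{n-1}'$. The $G_n'$ sum to $T$, and at most
$N(T)+1$ of them are non-zero. The Cauchy--Schwarz and Jensen inequalities
give $\tau_T\geq T/(\E[N(T)]+1)$. Also,
$\int_0^TA_t\dd t\geq\sum_n(G_n')^2/2$. Hence
$1/\lambda(\pi)\leq\tau\leq2\bar A(\pi)$.

For $u\in(\alpha_{n-1}',\alpha_n']$, define
\[
F_u'=\max_{0\leq k\leq K}
\min\bigl(\Gamma_{n-k,n}(\alpha_{n-k}'),\alpha_{n-k}'+M\bigr)-u.
\]
A term with $n-k\geq1$ contributes at most $\min(F_u,T+M-u)$, and a term
with $n-k\leq0$ contributes at most $M-u$. Lemma \ref{lem:path} (ii) thus
gives
\begin{equation}
\int_0^T\phi(F_u')\dd u\leq\int_0^{T+M}\phi(A_t)\dd t+M\phi(M).
\label{eq:truncate}
\end{equation}
We condition on the sampler, use stationarity in both the index and time,
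and substitute $u=\alpha_n'-vG_n'$. With $f$ as in Lemma \ref{lem:convex},
this yields
\begin{equation}
\frac1T\,\E\left[\int_0^T\phi(F_u')\dd u\right]
=\int_0^1\E\Bigl[\sum_{n\geq1}\frac{G_n'}{T}\,
f\bigl(t_{n,0}(v),\ldots,t_{n,K}(v)\bigr)\Bigr]\dd v,
\label{eq:biased}
\end{equation}
where
\[
t_{n,k}(v)=vG_n'-\sum_{j=0}^{k-1}G_{n-j}'.
\]
The operation $\E[\sum_n(G_n'/T)(\cdot)]$ is an average with respect to a
probability measure. Since
$\sum_nG_n'G_{n-j}'\leq\sum_n(G_n')^2$ for each $j$,
\[
\E\Bigl[\sum_{n\geq1}\frac{G_n'}{T}\,t_{n,k}(v)\Bigr]\geq(v-k)\tau_T.
\]
By Jensen's inequality and the monotonicity of $f$, the right-hand side of
(\ref{eq:biased}) is therefore at least
\[
\int_0^1f\bigl(v\tau_T,(v-1)\tau_T,\ldots,(v-K)\tau_T\bigr)\dd v.
\]
Suppose that $\tau<\infty$. We let $T\to\infty$ along a sequence on which
$\tau_T\to\tau$, using (\ref{eq:truncate}) and the continuity of $f$. We
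then let $K,M\to\infty$ by monotone convergence. The result is
\begin{equation}
J_\phi(\pi)\geq\E[\phi(A^{[\tau]})].
\label{eq:free-lower}
\end{equation}

For $\pi=\pi_\tau$, we have $\tau_T\to\tau$, so that (\ref{eq:free-lower})
is one half of (i). For the other half, note that for $v\in[0,1)$,
$F_{(n-v)\tau}$ is distributed as
$\max_{0\leq k<n}\Gamma_{-k,0}((v-k)\tau)$. Lemma \ref{lem:path} (ii) then
gives $J_\phi(\pi_\tau)\leq\E[\phi(A^{[\tau]})]$. Part (ii) follows from
(i) and (\ref{eq:free-lower}).
\end{proof}

The period in Theorem \ref{thm:icx} (ii) depends on neither the penalty
nor the network. The restriction to convex penalties cannot be relaxed, as
we show in Appendix \ref{app:converse}.

\begin{theorem}\label{thm:converse}
For a penalty $\phi$, the following are equivalent.
\begin{itemize}
\item[(a)] The function $\phi$ is convex on $(0,\infty)$.
\item[(b)] In every stationary max-linear network, every feedback-free
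sampler $\pi$ satisfies $J_\phi(\pi)\geq\inf_{\tau>0}J_\phi(\pi_\tau)$.
\end{itemize}
\end{theorem}

For instance, (b) holds for $x^p$ ($p\geq1$) and $e^{sx}$ ($s>0$). It
fails for $1-e^{-sx}$ and for the indicator that the AoI exceeds a
positive threshold.

\subsection{Comparison of the three classes}\label{ssec:comparison}

The FCFS single-server queue with i.i.d.\ service times belongs to all of
the preceding models. For this queue, let $\bar A_{\mathrm{free}}$,
$\bar A_{\mathrm{causal}}$, and $\bar A_{\mathrm{clair}}$ denote the
infima of the mean AoI over the three classes of samplers.

\begin{theorem}\label{thm:sharp}
With suprema taken over all service time distributions with
$0<\E[H^2]<\infty$,
\[
\sup\frac{\bar A_{\mathrm{free}}-\bar A_{\mathrm{causal}}}{\E[H]}=1,
\qquad
\sup\frac{\bar A_{\mathrm{free}}-\bar A_{\mathrm{clair}}}{\E[H]}=2.
\]
\end{theorem}

\begin{proof}
Theorems \ref{thm:main} and \ref{thm:clair} give the upper bounds. For the
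lower bounds, let $\Pr(H=1)=\epsilon=1-\Pr(H=0)$, so that $m=\epsilon$,
and let $\epsilon\to0+$.

If $\tau\leq m$, then $A^{[\tau]}=\infty$ almost surely. If $\tau>m$, then
$A^{[\tau]}$ is distributed as $U\tau+W+H$, and (\ref{eq:DG1}) gives
$\E[A^{[\tau]}]\geq m+\delta/2+\sigma^2/(2\delta)\geq m+\sigma$. By
Theorem \ref{thm:icx},
\[
\bar A_{\mathrm{free}}\geq m+\sigma
=\sqrt\epsilon+\epsilon+O(\epsilon^{3/2}).
\]

The next two samplers satisfy $G_n\geq H_{n-1}$ (with $H_0=0$), so that
$D_n=H_n$. Their AoI is bounded, and their mean AoI is given by
(\ref{eq:mean}), owing to (\ref{eq:ratio}) and the strong law of large
numbers. The causal sampler
\begin{equation}
G_n=\max(H_{n-1},\sqrt\epsilon)
\label{eq:threshold}
\end{equation}
is of the threshold type in \cite{Yates15,Sun17}. Its mean AoI is
\[
\epsilon+\frac{\epsilon+(1-\epsilon)\epsilon}
{2\bigl(\epsilon+(1-\epsilon)\sqrt\epsilon\bigr)}
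=\sqrt\epsilon+O(\epsilon^{3/2}).
\]
The clairvoyant sampler $G_n=\max(H_{n-1},\sqrt\epsilon-H_n)$ has mean AoI
\[
\frac{\bigl(\epsilon+(1-\epsilon)^2\epsilon\bigr)/2+\epsilon^2}
{\epsilon+(1-\epsilon)^2\sqrt\epsilon}
=\sqrt\epsilon-\epsilon+O(\epsilon^{3/2}).
\]
The two ratios in the theorem are thus at least $1-O(\sqrt\epsilon)$ and
$2-O(\sqrt\epsilon)$.
\end{proof}

The same example identifies two situations in which feedback is far more
valuable.

\begin{remark}
Feedback can control the mean and the maximum of the AoI together. The
sampler (\ref{eq:threshold}) keeps $A_t\leq2$ and has mean AoI of order
$\sqrt\epsilon$. If a feedback-free sampler keeps $A_t\leq x$ for some
constant $x$, then Theorem \ref{thm:icx} with $\phi(y)=(y-x)_+$ shows that
$A^{[\tau]}\leq x$ for its associated period $\tau$. Arbitrarily long runs
of slow packets have positive probability, so that $\tau\geq1$. The same
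theorem with $\phi(y)=y$ then shows that the mean AoI of this sampler is
at least $1/2$.
\end{remark}

\begin{remark}
Independence cannot be replaced by stationarity in Assumption
\ref{asm:iid}. Let all service times be equal to one Bernoulli variable
with mean $\epsilon$. Periods below one give an infinite mean AoI, so that
every feedback-free sampler has mean AoI at least $1/2$. Acknowledgments
allow the choice $G_n=\max(H_{n-1},\epsilon)$, whose mean AoI is at most
$2\epsilon$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined how much the mean AoI of the best periodic sampler can be
improved at three levels of information. Without feedback, nothing is
gained in any stationary max-linear network, and the penalties with this
property are exactly the convex ones. With feedback, at most one mean
latency is gained in any FIFO network satisfying Assumption
\ref{asm:iid}. With knowledge of the future, at most two mean service
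times are gained in a single-server queue with i.i.d.\ service. Both
constants are sharp.

These statements concern the timing of samples. They assume that the period
is tuned to the network, and they exclude preemption, which can reduce the
AoI substantially under heavy-tailed service \cite{Li26}. The best
constant in Theorem \ref{thm:Lp} remains open.

\appendix

\section{Proof of Theorem \ref{thm:Lp}}\label{app:Lp}

\subsection{Proof of (\ref{eq:Lp-lower})}

Let $q>\bar A_p(\pi)$, and rescale time so that $q=1$. Lemma
\ref{lem:necessary} (i) gives $\|H\|_p\leq1$, and it remains to show that
$\E[H^{p+1}]\leq p$. Put
\[
\psi(x)=(p+1)\Psi(x)=x^{p+1}-(p+1)x+p,
\qquad\psi_\pm=(p+1)\Psi_\pm.
\]
For $g\in(0,1]$, let $\theta=1-\psi(g)/p\in(0,1]$, so that
$p\theta=(p+1)g-g^{p+1}$. We claim that
\begin{equation}
\psi(g+x)-\psi_-(x)\geq\theta\,(x^{p+1}-p),\qquad x\geq0.
\label{eq:pointwise}
\end{equation}
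Applied with $x=\hat H$ and the $g$ of Lemma \ref{lem:necessary} (i), this
gives $\E[\hat H^{p+1}]<p$ for every $M$, as required.

Integrating $(x+v)^p\geq x^p+v^p$ over $v\in[0,g]$ yields
\[
\psi(g+x)\geq\psi(x)+(p+1)gx^p-p\theta.
\]
Thus (\ref{eq:pointwise}) follows once we show that
\begin{equation}
\psi_+(x)+(p+1)gx^p-\theta x^{p+1}\geq0.
\label{eq:pointwise2}
\end{equation}
For $x\leq1$, this holds because $\theta\leq(p+1)g$. For $x>1$, we use
Taylor's formula at $1$ and the monotonicity of $\psi''$ to get
\[
\psi(g)=(1-g)^2\int_0^1(1-t)\,\psi''\bigl(1-t(1-g)\bigr)\dd t
\geq(1-g)^2\psi(0).
\]
Hence $1-\theta\geq(1-g)^2\geq(1-g)^{p+1}$. Since $x^p\geq x$, the
left-hand side of (\ref{eq:pointwise2}) is at least
\[
(1-g)^{p+1}x^{p+1}-(p+1)(1-g)x+p=\psi((1-g)x)\geq0.
\]

\subsection{Proof of (\ref{eq:Lp-upper})}

Let $s=\|H\|_{p+1}$, so that $\tau-s=\tau/(p+1)$. Let $W_1=0$ and
$W_{n+1}=(W_n+H_n-\tau)_+$. These variables have finite $(p+1)$st moments
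and increase stochastically to $W$. Because
$W_{n+1}+\tau=\max(W_n+H_n,\tau)$, Minkowski's inequality applied
conditionally on $W_n$ gives
\[
\E[(W_n+\tau)^{p+1}]\leq\E[(W_{n+1}+\tau)^{p+1}]
\leq\E[(W_n+s)^{p+1}]+\tau^{p+1}.
\]
The average of a non-decreasing function over $[0,\tau]$ is at most its
average over $[s,\tau]$. Therefore
\[
\E[(W_n+U\tau)^p]
\leq\frac{\E[(W_n+\tau)^{p+1}-(W_n+s)^{p+1}]}{(p+1)(\tau-s)}
\leq\tau^p.
\]
Letting $n\to\infty$, we obtain $\|W+U\tau\|_p\leq\tau$, and
(\ref{eq:periodic-upper}) gives $\bar A_p(\pi_\tau)\leq\tau+\|H\|_p$.
Finally, (\ref{eq:Lp-lower}) and the weighted arithmetic--geometric mean
inequality give $\|H\|_p\leq\bar A_p(\pi)$ and
\[
\frac{\tau}{\bar A_p(\pi)}
\leq(p+1)^{\frac1{p+1}}\Bigl(\frac{p+1}{p}\Bigr)^{\frac p{p+1}}\leq2.
\]

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Suppose that (a) holds. Changing $\phi(0)$ to $\phi(0+)$ does not affect
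any cost. If $\phi$ is not constant, then $J_\phi(\pi)<\infty$ implies
$\bar A(\pi)<\infty$. Hence (b) follows from Theorem \ref{thm:icx}.

Suppose now that (a) fails. We construct a network that is a random choice
between two deterministic networks. The first one fixes the best period,
and the second one rewards a slow modulation of the gaps.

\subsection{The network}

For $t>0$ and $y\geq0$, let $\phi_t(y)=t^{-1}\int_0^t\phi(y+v)\dd v$. This
function is continuous in $y$ and non-decreasing in $t$. If all $\phi_t$
were convex, their limit $\phi(y+)$ as $t\to0+$ would be convex. It would
then be continuous and equal to $\phi$ on $(0,\infty)$, which we have
excluded. Hence some $\phi_t$ is not convex, and after rescaling time we
may assume that $\phi_1$ is not.

A continuous function that never exceeds its averages over centered
intervals is convex. There are thus $y>r>0$ such that
\[
\eta:=\phi_1(y)-\frac1{2r}\int_{y-r}^{y+r}\phi_1(z)\dd z>0.
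\]
Since $\phi_1$ is not constant, its derivative $\phi(d+1)-\phi(d)$ is
positive on a set of $d$ of positive measure. Choose such a $d>0$ for
which $\phi$ is continuous at $d$ and $d+1$. Then
$\kappa:=\phi(d+1)-\phi_1(d)>0$. Put $L=\phi(y+1)>0$. On $[0,y]$, the
function $\phi_1$ is bounded by $L$ and is $L$-Lipschitz.

For an integer $K>r$, define $w\in(0,1)$ by
\begin{equation}
wL(K+y)=(1-w)\kappa.
\label{eq:w}
\end{equation}
With probability $1-w$, the network is
\[
\Gamma^{(0)}_{k,n}(t)=t+d+2K\Bigl\lfloor\frac{n-k}{2K}\Bigr\rfloor,
\]
and with probability $w$, it is
\[
\Gamma^{(1)}_{k,n}(t)=
\begin{cases}
t, & n-k<K,\\
t+y+K, & n-k\geq K.
\end{cases}
\]
This mixture is a stationary max-linear network.

\subsection{Periodic samplers}

Let $\tau\geq1$. The delays are equal to $d$ in network $0$, and they are
eventually equal to $(y-K(\tau-1))_+$ in network $1$. By (\ref{eq:ratio}),
the two costs are
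\begin{align*}
\phi_\tau(d)&\geq\phi_1(d)+\kappa\,\frac{\tau-1}{\tau},\\
\phi_\tau\bigl((y-K(\tau-1))_+\bigr)
&\geq\phi_1(y)-L\min\bigl(K(\tau-1),y\bigr)
\geq\phi_1(y)-L(K+y)\frac{\tau-1}{\tau}.
\end{align*}
It follows from (\ref{eq:w}) that
\begin{equation}
J_\phi(\pi_\tau)\geq J^*:=(1-w)\phi_1(d)+w\phi_1(y).
\label{eq:Jstar}
\end{equation}
If $\tau<1$, the delays in network $0$ tend to infinity, and the cost
there is $\sup\phi\geq\phi_1(d)+\kappa$. Since
$(1-w)\kappa\geq wL\geq w\phi_1(y)$, inequality (\ref{eq:Jstar}) holds in
this case too.

\subsection{A better sampler}

Let $e=r/K$. Consider the deterministic sampler $\pi$ that alternates $K$
gaps of length $1+e$ with $K$ gaps of length $1-e$. We evaluate its cost
by (\ref{eq:ratio}) as $K\to\infty$.

Any $2K$ consecutive gaps sum to $2K$, so that all delays in network $0$
equal $d$. The cost there is
\[
\phi_1(d)+\frac12\int_0^e\bigl[\phi(d+1+v)-\phi(d+1-v)\bigr]\dd v
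=\phi_1(d)+o(1/K),
\]
because $\phi$ is continuous at $d+1$.

In network $1$, we have $D_n=y+K-(\alpha_n-\alpha_{n-K})$ for $n>K$. Over
$2K$ packets, this delay moves from $y-r$ to $y+r$ and back in steps of
$2e$. Moreover, $\int_0^{G_n}\phi(D_n+v)\dd v=\phi_1(D_n)+O(e)$ uniformly
in $n$. Up to an error $O(e)$, the cost in network $1$ is thus a Riemann
sum for the average of $\phi_1$ over $[y-r,y+r]$, and it tends to
$\phi_1(y)-\eta$. Consequently,
\[
J_\phi(\pi)-J^*=o(1/K)-w\,(\eta-o(1)).
\]
By (\ref{eq:w}), $Kw\to\kappa/L>0$. Hence $J_\phi(\pi)<J^*$ for large $K$,
and (b) fails.

\end{document}
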